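# The Photon Cost of Calibrating a Coded Aperture from Its Own Poisson Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the compressive X-ray system of Wang et al., an imperfectly known coded aperture is estimated together with the signals. We ask how many photons this takes. Suppose that $m$ energy-resolving detectors view $s<m$ layers with overlapping spectra, at scatter angles of order $\theta$. For almost every aperture, the minimax squared calibration error from $K$ exposures of flux $N$ is of order $1/(KN\theta^{4r})$, capped by the squared manufacturing tolerance. The exponent is $r=\lceil (s-1)/(m-s)\rceil$ when the layer depths are known, and $r=\lceil s/(m-s)\rceil$ when they must be estimated. A single exposure attains this rate, with an unknown polynomial dark current and no knowledge of the aperture design. Spreading the same photons over many objects does not improve it.

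**Key words.** Poisson compressive sensing, self-calibration, coded aperture, coherent scatter imaging, minimax rate.

**AMS subject classifications.** 62C20, 94A12, 78A46.

## 1. Introduction and Related Work

A coded aperture identifies the depth from which a photon was scattered, provided that the code is known. Wang et al. [8] observed that the realized code departs from its design. They proposed a collaborative maximum-likelihood estimator (CMLE), which learns the sensing matrix from $K$ Poisson measurements. Their analysis uses a Rademacher matrix and does not involve Bragg's law, which governs their instrument.

Bragg's law raises a question of its own. In the small-angle approximation, joint estimation of aperture and object is a matrix factorization, which is ambiguous for every $K$. The exact law adds a small correction. Can this correction calibrate the instrument, and at what cost in photons?

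Earlier results do not determine this cost. The minimax rates for Poisson sensing in [4] and the injectivity theorems for Bragg transforms in [9] assume a known operator. Blind gain calibration [5] has one unknown gain per detector, and the array calibration of [10] assumes a directional response common to all sensors. Here every detector–depth pair has its own unknown gain.

The closest model is shifted factor analysis. Harshman, Hong and Lundy [3] argued, with support from simulations, that shifts remove the ambiguity of a factorization. First-order expansions in small delays have also been used for source separation [1]. To our knowledge, the exact order at which small shifts remove the ambiguity has not been determined. We show that it can be arbitrarily high, and that it is governed by the number $m-s$ of spare detectors.

### 1.1. Hardware Review

In the instrument of [2, 8], a broadband pencil beam crosses the object. Scattered photons pass through the aperture and reach a line of energy-resolving detectors. A photon scattered at distance $z$ from the detector plane and detected at offset $x$ has scatter angle $\vartheta=\arctan(x/z)$. At energy $E$, it probes the momentum transfer $q=E\sin(\vartheta/2)/(hc)$.

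### 1.2. Contributions

a) We prove a stability inequality that holds against every competing aperture and nonnegative object (Theorem 3.3). With $m\ge 2s$, it needs no initial estimate of the depths either (Corollary 3.4).

b) We derive single-exposure risk bounds for a minimum-distance estimator, and for the CMLE when the spectra lie in a finite-dimensional space (Theorem 3.5).

c) We construct one false aperture that imitates the true one on all smooth objects at once (Theorem 4.1). This yields the matching minimax lower bound (Theorem 4.2).

Section 2 sets up the model. Sections 3 and 4 give the upper and lower bounds, and Section 5 concludes. The proofs are in the appendices.

### 1.3. Notation

We write $A_j$ for column $j$ of $A$, $e_j$ for a coordinate vector, and $\circ$ for the entrywise product. Exponentials of vectors are taken entrywise. The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\langle f,\varphi\rangle=\int f\varphi$. The ring $\mathcal P_k=\mathbb R[\tau]/(\tau^{k+1})$ consists of Taylor expansions to order $k$, normed by their coefficients.

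Positive constants $c,C$ depend only on the fixed data of the problem. They never depend on the angle $\theta$, flux $N$, number of exposures $K$ or tolerance $\rho$.

## 2. Model and Problem Statement

The object consists of thin layers at depths $z_1,\dots,z_s$. Let $f_j$ be the spectrum of layer $j$ as a function of $\log(qz_j)$. On detector $i$, use the energy coordinate $t=\log(Ex_i/(2hc))$. Bragg's law becomes

$$\log(qz_j)=t+\psi(x_i^2/z_j^2),\qquad \psi(y)=\log\frac{2\sin(\frac12\arctan\sqrt y)}{\sqrt y}=-\frac38y+O(y^2),$$

where $\psi$ is analytic near zero. Independently for each $i$, we observe a Poisson process $Y_i$ on a bounded open interval $W$. Its intensity is $Nw_i(t)g_i(t)$, where

$$g_i(t)=\sum_{j=1}^s A_{ij}\,f_j\big(t+\psi(x_i^2/z_j^2)\big)+u_i(t). \tag{2.1}$$

The source spectrum $w_i$ is known and satisfies $c\le w_i\le C$. The function $u_i$ is the dark current. The unknown $A_{ij}\ge0$ is the transmission along ray $(i,j)$, including the detector gain. We fix the scale of each $f_j$ by making every column of $A$ sum to one.

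To study small angles, put $x_i=\theta\sqrt{\xi_i}$ with $\xi=(\xi_1,\dots,\xi_m)$ fixed. Keeping $W$ fixed means probing the same momentum transfers with harder X-rays. Set $\epsilon=\theta^2$ and $\kappa_j=-3/(8z_j^2)$. The shift in (2.1) is then $\epsilon\chi_i(\kappa_j)$, where

$$\chi_i(\kappa)=\xi_i\kappa+O(\epsilon),\qquad \chi_i'(\kappa)=\xi_i+O(\epsilon). \tag{2.2}$$

Let $\tau$ act as $\epsilon\,d/dt$, so that $e^{\lambda\tau}$ is translation by $\epsilon\lambda$. Then

$$g=Hf+u,\qquad H_j(\tau)=A_j\circ e^{\tau\chi(\kappa_j)}. \tag{2.3}$$

At $\epsilon=0$ this is $g=Af+u$, which cannot distinguish $(A,f)$ from $(AM,M^{-1}f)$.

We treat known depths ($\iota=0$) and unknown depths ($\iota=1$) together. Define

$$d=m-s,\qquad r_0=\Big\lceil\frac{s-1}{d}\Big\rceil,\qquad r_1=\Big\lceil\frac{s}{d}\Big\rceil,\qquad r=r_\iota .$$

## 3. Joint Reconstruction from a Single Exposure

### 3.1. Assumptions and Estimators

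Fix a reference configuration $(A^\circ,z^\circ,f^\circ)$ and a compact interval $W_1$ whose interior contains $\overline W$. We assume the following.

**A1)** We have $m>s\ge2$. The $\xi_i$ are positive and distinct, and so are the $z_j^\circ$.

**A2)** The matrix $A^\circ$ has positive entries and unit column sums, and is regular in the sense of Definition 3.1.

**A3)** Spectra belong to a linear space $\mathcal V\subset C^\infty(\mathbb R)$ that is closed under differentiation. Dark currents belong to $\mathcal U$, which is either $\{0\}$ or the space of polynomials up to a fixed degree.

**A4)** Each $f_j^\circ$ is positive on $W_1$. The derivatives $(f_j^\circ)^{(p)}$, for $1\le j\le s$ and $0\le p\le r$, are linearly independent on $W$ modulo $\mathcal U$.

For $\mathcal V=C^\infty$, Gaussian peaks with distinct centers satisfy A4, so the layers may even be of one material. Generic positive trigonometric polynomials of degree $s(r+1)$ also satisfy it. Indeed, independence is a maximal-rank condition, and it holds when the spectra use disjoint sets of $r+1$ nonzero frequencies.

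The parameter class $\Theta_\rho$ consists of the $(A,z,f,u)$ with unit column sums and

$$\|A-A^\circ\|\le\rho,\quad \|z-z^\circ\|\le\iota\rho,\quad \|f-f^\circ\|_{L^\infty(W_1)}\le\rho,\quad 0\le u_i\le U\text{ on }W,$$

where $U$ is fixed. Throughout, $0<\rho\le\rho_0$ and $0<\theta\le\theta_0$, for sufficiently small constants $\rho_0,\theta_0$.

The candidate set $\Gamma$ is much larger. It consists of all $(\tilde A,\tilde z,\tilde f,\tilde u)$ such that:

- $\tilde A$ is nonnegative with unit column sums;
- $\|\tilde z-z^\circ\|\le2\iota\rho_0$;
- $\tilde f\in\mathcal V^s$ is nonnegative on $W_1$, and $\tilde u\in\mathcal U^m$ is nonnegative on $W$.

Tildes mark all quantities computed from a candidate. Its calibration error and signal error are

$$\beta=\|\tilde A-A\|+\|\tilde z-z\|,\qquad \|\tilde f-f\|_{\mathcal U}=\min_{p\in\mathcal U^s}\|\tilde f-f-p\|_{L^2(W)} .$$

The quotient is needed because a polynomial baseline can be exchanged with the dark current.

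Let $\|\cdot\|_*$ be the norm dual to that of the Sobolev space $H_0^1(W)^m$, and let $\hat g_i=Y_i/(Nw_i)$. The *minimum-distance estimator* is a candidate that minimizes $\|\tilde g-\hat g\|_*$ to within $N^{-1/2}$. Searching a countable dense family makes the choice measurable.

When $\dim\mathcal V<\infty$, we also consider the CMLE of [8] for the model (2.1). It minimizes

$$\sum_i\Big(N\int_W w_i\tilde g_i\,dt-\int_W\log\tilde g_i\,dY_i\Big)+\mathrm{pen}(\tilde A,\tilde f)$$

over candidates with $\tilde g_i\le B$ on $W$, where the constant $B$ is large enough to admit $\Theta_{\rho_0}$. The penalty is any fixed bounded continuous function on this set. The $\ell_1$ and Frobenius penalties of [8], with fixed weights, qualify.

### 3.2. Performance Analysis

#### 3.2.1. Regular Sensing Matrices

Let $H^0_j=A_j\circ e^{\tau\kappa_j\xi}$, with $\kappa$ computed from $z^\circ$. Take $\delta\in\mathbb R^m$ with $\sum_i\delta_i=0$, together with $b\in\mathbb R$ and $v\in\mathcal P_k^s$. Define the linear map

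$$\mathcal M_{j,k}(\delta,b,v)=(\delta+b\tau\,\xi\circ A_j)\circ e^{\tau\kappa_j\xi}-H^0v\ \in\mathcal P_k^m .$$

Here $\delta$ perturbs column $j$ of the aperture, $b$ perturbs the depth of layer $j$, and $v$ is a compensating change in the object.

**Definition 3.1.** *The matrix $A$ is regular if the following hold for every $j$:*

- *(R1) $\mathcal M_{j,r_0}$ is injective on $\{b=0\}$;*
- *(R2) $\mathcal M_{j,r_1}$ is injective;*
- *(R3) $\mathcal M_{j,r_1-1}$, restricted to $\{b=0\}$, is surjective;*
- *(R4) if $m\ge2s$, then $[A,\ \operatorname{diag}(\xi)A]$ has rank $2s$.*

Condition (R1) forces $\operatorname{rank}A=s$: if $Ay=0$, then $(0,0,\tau^{r_0}y)$ is in the kernel.

**Theorem 3.2.** *For every geometry satisfying A1, the irregular matrices lie in a proper algebraic subset of the matrices with unit column sums.*

*Proof.* See Appendix A. ■

In particular, add positive errors with a joint density to any binary design, as in the simulations of [8]. After column normalization, A2 holds almost surely.

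#### 3.2.2. Stability Inequalities

**Theorem 3.3.** *Under A1–A4, every parameter in $\Theta_{\rho_0}$ and every candidate in $\Gamma$ satisfy*

$$\beta\le C\theta^{-2r}\|\tilde g-g\|_* . \tag{3.1}$$

*If $\dim\mathcal V<\infty$, then also*

$$\|\tilde f-f\|_{\mathcal U}\le C\big(\|\tilde g-g\|_*+\beta\big). \tag{3.2}$$

*Proof.* See Appendix B. ■

**Corollary 3.4.** *Let $m\ge2s$ and $\iota=1$. Up to relabeling the candidate's layers, Theorem 3.3 remains true when the candidate depths range over any fixed compact subset of $(0,\infty)$.*

*Proof.* See Appendix C. ■

#### 3.2.3. Performance Bounds

**Theorem 3.5.** *Under A1–A4, the minimum-distance estimator satisfies*

$$\sup_{\Theta_{\rho_0}}\mathbb E\,\beta^2\le \frac{C}{N\theta^{4r}} .$$

*If $\dim\mathcal V<\infty$, the CMLE satisfies this bound too, and both estimators satisfy it with $\|\tilde f-f\|_{\mathcal U}$ in place of $\beta$.*

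*Proof.* See Appendix D. ■

## 4. Lower Bounds for Multiple Measurements

One might hope to lower the exponent by measuring many different objects. The false instrument in the next theorem does not depend on the object.

**Theorem 4.1.** *Assume A1–A2, and let $(A,z)=(A^\circ,z^\circ)$. For every $0<\gamma\le c$ there are a positive matrix $\tilde A$ with unit column sums, depths $\tilde z$, and a matrix $Q$ of constant-coefficient differential operators with the following properties.*

*(i) We have $\beta\le C\gamma$. If $\iota=0$, then $\tilde z=z$ and $\|\tilde A-A\|=\gamma$. If $\iota=1$, then $\|\tilde z-z\|\ge c\gamma$.*

*(ii) For every smooth $f$ and every $u$, the choice $\tilde f=Qf$, $\tilde u=u$ gives*

$$\|\tilde f-f\|_{L^\infty(W_1)}\le C\gamma\|f\|_{C^r(W_1)},\qquad \|\tilde g-g\|_{L^\infty(W)}\le C\gamma\,\theta^{2r}\|f\|_{C^r(W_1)} .$$

*Proof.* See Appendix E. ■

Now consider $K$ independent exposures of flux $N$. They share $(A,z)$, while each has its own $(f,u)$ within $\Theta_\rho$.

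**Theorem 4.2.** *Under A1–A4, for all $K\ge1$ and $N>0$,*

$$c\min\Big\{\rho^2,\frac1{KN\theta^{4r}}\Big\}\ \le\ \inf_{\text{estimators}}\ \sup_{\Theta_\rho}\ \mathbb E\,\beta^2\ \le\ C\min\Big\{\rho^2,\frac1{KN\theta^{4r}}\Big\}.$$

*If $\iota=1$, the same bounds hold for the depth error alone. If $\iota=0$, $K=1$ and $\dim\mathcal V<\infty$, they hold for the signal error alone.*

*Proof.* See Appendix F. ■

Improving substantially on the design therefore takes on the order of $\rho^{-2}\theta^{-4r}$ photons. Table 1 shows how quickly spare detectors reduce this cost.

**Table 1.** The factor $\theta^{-4r}$ for five layers.

| Detectors $m$ | 6 | 7 | 8 | 9 | $\ge10$ |
|---|---|---|---|---|---|
| Depths known | $\theta^{-16}$ | $\theta^{-8}$ | $\theta^{-8}$ | $\theta^{-4}$ | $\theta^{-4}$ |
| Depths unknown | $\theta^{-20}$ | $\theta^{-12}$ | $\theta^{-8}$ | $\theta^{-8}$ | $\theta^{-4}$ |

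### 4.1. Connections to Other Systems

In the first three comparisons, the depths are known and $\dim\mathcal V<\infty$.

*A calibrated aperture.* Restrict the candidates to $\tilde A=A$. Then (3.2) and Appendix D give signal risk $O(1/N)$, with no angular penalty.

*No spare detector.* Suppose $2\le m\le s$ and $\operatorname{rank}A=m$. For $\tilde A$ near $A$, the operator $\tilde H=\tilde A+O(\epsilon)$ maps $\mathcal V^s$ onto $\mathcal V^m$ with a bounded right inverse. Every nearby aperture then reproduces $g$ exactly, using a nearby object.

*No aperture.* Here $A_{ij}=a_i\omega(x_i^2/z_j^2)$ is known, with a smooth $\omega>0$ describing solid angle and polarization. Choose $\alpha\ne0$ with $\sum_j\alpha_jz_j^{-2p}=0$ for $0\le p\le s-2$, and add $\gamma\alpha_jf_1^\circ$ to $f_j^\circ$. Expanding $\omega(y)f_1^\circ(t+\psi(y))$ in $y$ shows that $g$ changes by $O(\gamma\theta^{2(s-1)})$. By the argument of Appendix F, accurate signal recovery needs at least $c\,\theta^{-4(s-1)}$ photons, for any fixed $m$. Thus, for $s\ge3$ and $m\ge s+2$, an unknown code outperforms a perfectly calibrated uncoded instrument at small angles.

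*Blind gain calibration.* In our notation, Li, Lee and Bresler [5] need $\lceil(m-1)/(m-s)\rceil=r_0+1$ snapshots to identify $m$ gains on a known $s$-dimensional subspace. The same count underlies our exponent. Each column has $m-1+\iota$ unknowns, and each Taylor order supplies $m-s$ equations. Here, however, the subspace is unknown, and each further order costs a factor $\theta^{-4}$ in photons.

## 5. Conclusion

The small correction supplied by the exact Bragg law is enough to calibrate a coded aperture from one exposure. The photon cost is an exact power of the scatter angle, determined by the numbers of layers and spare detectors.

The model assumes thin layers, continuously recorded energies, a known source spectrum and energy-independent transmissions. We have not tracked how the constants depend on $m$ and $s$, or analyzed computational cost. The lower bound uses positive transmissions and overlapping spectra. Exactly opaque cells, isolated peaks, or single-layer targets such as those in the experiments of [8] supply information that can circumvent it.

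## Appendix A. Proof of Theorem 3.2

Each condition says that a matrix with entries polynomial in $A$ has maximal rank. It therefore suffices to exhibit one example for each condition and each $j$. For (R4), take positive weights on disjoint pairs of rows, one pair per column. One further example handles (R1)–(R3) for a fixed $j$.

**The example.** Call the $d$ rows with the smallest $\xi_i$ *hubs*. Match the columns $l$ with the remaining rows $i(l)$ so that $|\kappa_l-\kappa_j|$ is nondecreasing in $\xi_{i(l)}$.

Distribute the $s-1$ columns $l\ne j$ among the hubs as evenly as possible. Each hub receives at most $r_0$ of them and at least $\lfloor(s-1)/d\rfloor=r_1-1$. Some hub receives exactly $r_1-1$, and we assign column $j$ to such a hub. Writing $h(l)$ for the hub of column $l$, set

$$A_l=\tfrac12\big(e_{h(l)}+e_{i(l)}\big).$$

Divide row $i$ of $\mathcal M_{j,k}(\delta,b,v)$ by $e^{\tau\kappa_j\xi_i}$. Row $i(l)$ involves only the component $v_l$ of $v$, with an invertible coefficient. Setting these rows to zero and eliminating $v$ leaves, at hub $h$,

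$$\delta_h-\sum_{l:\,h(l)=h}\delta_{i(l)}e^{\lambda_l\tau}+\tfrac12b\tau\,(\xi_h-\xi_{i(j)})\,\mathbf 1_{\{h=h(j)\}},\qquad \lambda_l=(\xi_{i(l)}-\xi_h)(\kappa_j-\kappa_l). \tag{A.1}$$

We have $\lambda_j=0$. Within one hub, the other $|\lambda_l|$ are nonzero and strictly increasing in $\xi_{i(l)}$. These exponents are therefore distinct.

Now $n$ distinct exponentials, one of them constant, form a basis of solutions of a constant-coefficient differential equation of order $n$. Their combinations correspond bijectively to their first $n$ Taylor coefficients. After adjoining the function $\tau$, the same holds with $n+1$ in place of $n$.

**(R1) and (R2).** With $b=0$, each hub involves at most $r_0+1$ distinct exponentials. With $b$ free, hub $h(j)$ involves $r_1$ exponentials and $\tau$, while every other hub involves at most $r_1+1$ exponentials.

In either case, vanishing of (A.1) to the prescribed order gives $b=0$ and $\delta_{h(j)}=\delta_{i(j)}$, and all other entries of $\delta$ vanish. Since $\sum_i\delta_i=0$, we get $\delta=0$. Then $v=0$ as well.

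**(R3).** Each hub involves at least $r_1$ distinct exponentials, and different hubs use disjoint entries of $\delta$. Without the constraint $\sum_i\delta_i=0$, the hub rows can thus be prescribed arbitrarily in $\mathcal P_{r_1-1}$. The other rows can be prescribed through $v$. Finally, $(A_j,0,e_j)$ lies in the kernel of the unconstrained map, so subtracting a multiple of it restores the constraint. ■

## Appendix B. Proof of Theorem 3.3

We begin with two tools. A *symbol of size $\gamma$* is a function

$$P(\tau)=\sum_{p=0}^r\tau^p\int_{-C}^{C}e^{\lambda\tau}\,d\mu_p(\lambda),$$

where the signed measures $\mu_p$ have total variation at most $\gamma$. It acts on functions as in (2.3), with products corresponding to compositions. Let $P_p$ be its Taylor coefficients. For $k\in\{r,r+1\}$, Taylor's theorem applied to each term gives

$$\Big|P\varphi(t)-\sum_{p<k}P_p\,\epsilon^p\varphi^{(p)}(t)\Big|\le C\gamma\epsilon^k\sup_{|t'-t|\le C\epsilon}|\varphi^{(k)}(t')| . \tag{B.1}$$

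The transpose of $P(\tau)$ is $P(-\tau)$, which obeys the same estimate.

Next, with $\kappa^y=\kappa_j+y(\tilde\kappa_j-\kappa_j)$, we have exactly

$$\tilde H_j-H_j=(\tilde A_j-A_j)\circ e^{\tau\chi(\tilde\kappa_j)}+(\tilde\kappa_j-\kappa_j)\,\tau A_j\circ\int_0^1\chi'(\kappa^y)\circ e^{\tau\chi(\kappa^y)}\,dy .$$

Thus the entries of $\tilde H-H$ have size $O(\beta)$. Moreover, in $\mathcal P_k^m$,

$$\tilde H_j-H(e_j+v)=\mathcal M^*_{j,k}(\tilde A_j-A_j,\ \tilde\kappa_j-\kappa_j,\ v), \tag{B.2}$$

where $\mathcal M^*_{j,k}$ is a linear map that does not depend on $\tilde A$. By (2.2), it differs by $O(\rho_0+\epsilon)$ from the map $\mathcal M_{j,k}$ associated with $A^\circ$. For small $\rho_0$ and $\theta_0$, it inherits (R1)–(R3), with uniformly bounded one-sided inverses.

Write $\eta=\|\tilde g-g\|_*$. Since $\beta\le C$, it suffices to prove (3.1) when $\eta\le c_0\epsilon^r$, for a small constant $c_0$.

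**Step 1: test functions.** By A4, there are $\varphi_{lk}\in C_c^\infty(W)$ that are orthogonal to $\mathcal U$ and dual to the functions $(f_j^\circ)^{(p)}$. Replacing $f^\circ$ by $f$ changes these pairings by $O(\rho_0)$, by integration by parts. After a uniformly bounded recombination of the test functions, we therefore have

$$\langle f_j^{(p)},\varphi_{lk}\rangle=\mathbf 1_{\{j=l,\ p=k\}},\qquad 0\le p,k\le r. \tag{B.3}$$

Their supports lie in a fixed compact subset of an open interval $W_0$ with $\overline{W_0}\subset W$.

**Step 2: the candidate is well conditioned.** Pair $\sum_i\tilde g_i$ with a nonnegative test function equal to one near $\overline{W_0}$. Nonnegativity and the unit column sums give

$$\sum_j\int_{W_0}\tilde f_j\le C(1+\eta). \tag{B.4}$$

This bound does not require $\eta$ to be small. Pairing $g$ and $\tilde g$ with the $\varphi_{l0}$ now gives

$$A=\tilde AF+O(\epsilon+\eta),\qquad F_{jl}=\langle\tilde f_j,\varphi_{l0}\rangle=O(1).$$

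The least singular value of $A$ is bounded below, so the same holds for $\tilde A$. By the Cauchy–Binet formula, some set $I$ of $s$ rows has $|\det\tilde A_I|\ge c$.

**Step 3: elimination of the candidate object.** We use the cross-relation idea from blind channel identification [11]. Define a $d\times m$ matrix $L$ by

$$Ly=\det(\tilde H_I)\,y_{I^c}-\tilde H_{I^c}\operatorname{adj}(\tilde H_I)\,y_I .$$

Its entries are bounded combinations of translations by $O(\epsilon)$, and $L\tilde H=0$. Hence $R=LH=L(H-\tilde H)$ has entries of size $O(\beta)$, and

$$L(g-\tilde g)=Rf+L(u-\tilde u).$$

Pair this identity with $\varphi_{lk}$. The left side is $O(\eta)$, since the translated test functions remain supported in $W$. The last term vanishes, since $\mathcal U$ is translation invariant. By the transposed form of (B.1) and by (B.3),

$$\langle Rf,\varphi_{lk}\rangle=\epsilon^kR_ke_l+O(\beta\epsilon^{r+1}),$$

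where $R_k$ is the $k$th Taylor coefficient of $R$. Consequently, over $\mathcal P_r$,

$$R=O(\gamma),\qquad \gamma:=\eta\epsilon^{-r}+\beta\epsilon\le c_0+C\epsilon .$$

**Step 4: comparison of the apertures.** Over $\mathcal P_r$, both $\det\tilde H_I$ and $\tilde H_I$ have bounded inverses, by Step 2. Put $G=\tilde H_I^{-1}H_I$. The matrix $H-\tilde HG$ vanishes on the rows in $I$ and equals $R/\det\tilde H_I$ on the others. Thus $H=\tilde HG+O(\gamma)$.

At $\tau=0$ this reads $A=\tilde AG(0)+O(\gamma)$. Since $\gamma$ is small, $G(0)$ has a bounded inverse, and hence so does $G$. Therefore

$$\tilde H=HG^{-1}+O(\gamma)\quad\text{over }\mathcal P_r. \tag{B.5}$$

Apply (B.2) with $v=G^{-1}e_j-e_j$ for each $j$. Condition (R1) when $\iota=0$, or (R2) when $\iota=1$, gives

$$\beta\le C\gamma=C\eta\epsilon^{-r}+C\epsilon\beta .$$

Absorbing the last term proves (3.1).

**Step 5: the signal.** Now let $\eta$ be arbitrary and $\dim\mathcal V<\infty$. Then $\mathcal V$ consists of exponential polynomials and is translation invariant. All norms on $\mathcal V+\mathcal U$ are equivalent, so (B.4) bounds $\tilde f$ by $C(1+\eta)$. Modulo $\mathcal U^m$,

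$$H(\tilde f-f)=\tilde g-g+(H-\tilde H)\tilde f=O\big(\eta+\beta(1+\eta)\big)=O(\eta+\beta).$$

On $((\mathcal V+\mathcal U)/\mathcal U)^s$, the operator $H=A+O(\epsilon)$ has a bounded left inverse. This proves (3.2). ■

## Appendix C. Proof of Corollary 3.4

Here $r=1$, and we may again assume $\eta\le c_0\epsilon$. The derivation of (B.5) uses only that the candidate depths lie in a fixed compact set.

Let $v_0+\tau v_1$ be column $j$ of $G^{-1}$, and put $\gamma'=\gamma+\epsilon$. Comparing the two Taylor coefficients in (B.5) gives

$$\tilde A_j=Av_0+O(\gamma'),\qquad \operatorname{diag}(\xi)A\,\big(\tilde\kappa_j v_0-\kappa\circ v_0\big)-Av_1=O(\gamma').$$

By (R4), $(\tilde\kappa_j-\kappa_l)(v_0)_l=O(\gamma')$ for every $l$. This is an approximate eigenvector relation, as in ESPRIT [6].

The column sums give $\sum_l(v_0)_l=1+O(\gamma')$, and the $\kappa_l$ are separated. Hence $(\tilde A_j,\tilde\kappa_j)=(A_l,\kappa_l)+O(\gamma')$ for some $l$. Different $j$ give different $l$, because $\tilde A$ is well conditioned.

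For small $c_0$ and $\theta_0$, the relabeled candidate therefore satisfies $\|\tilde z-z^\circ\|\le2\rho_0$, and (3.1) applies. Step 5 is unchanged. ■

## Appendix D. Proof of Theorem 3.5

By Theorem 3.3, it suffices to show that each estimator satisfies $\mathbb E\|\tilde g-g\|_*^2\le C/N$.

The norm $\|\cdot\|_*$ is a Hilbert norm in which unit point masses are uniformly bounded. The variance formula for Poisson integrals gives

$$\mathbb E\|\hat g-g\|_*^2\le C\sum_i\int_W\frac{g_i}{Nw_i}\,dt\le \frac CN .$$

The minimum-distance estimator obeys $\|\tilde g-g\|_*\le2\|\hat g-g\|_*+N^{-1/2}$, which settles that case.

For the CMLE, put $y_i=\tilde g_i/g_i-1$ and $dM_i=dY_i-Nw_ig_i\,dt$. Since $g_i\ge c$, we have $-1\le y_i\le C$, and so $\log(1+y_i)\le y_i-cy_i^2$. Comparing the objective with its value at the truth gives

$$cN\sum_i\int w_ig_iy_i^2\,dt\le C+\sum_i\int(y_i-cy_i^2)\,dM_i .$$

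Let $a$ be the coordinate vector of $\tilde g-g$ in a fixed basis of $(\mathcal V+\mathcal U)^m$. Then $\|a\|\le C$, and the left side is at least $cN\|a\|^2$.

The last sum is a linear form plus a quadratic form in $a$. Its coefficients are integrals of bounded deterministic functions against the $M_i$. It is therefore at most $Z\|a\|$, for a random variable $Z$ with $\mathbb EZ^2\le CN$. From $cN\|a\|^2\le C+Z\|a\|$ we obtain $\mathbb E\|a\|^2\le C/N$. ■

## Appendix E. Proof of Theorem 4.1

We alter only the first layer, by solving

$$\mathcal M^*_{1,r-1}(\delta,b,v)=0 \tag{E.1}$$

and setting $\tilde A_1=A_1+\delta$ and $\tilde\kappa_1=\kappa_1+b$.

If $\iota=0$, take $b=0$. There are $m-1+sr$ unknowns and $mr$ equations. Since $dr_0\le(s-1)+(d-1)=m-2$, a nonzero solution exists. The matrix $H$ has a bounded left inverse over $\mathcal P_{r-1}$, so $\|v\|\le C\|\delta\|$. We may thus scale the solution to $\|\delta\|=\gamma$.

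If $\iota=1$, take $b=\gamma$. By (R3), equation (E.1) has a solution with $\|\delta\|+\|v\|\le C\gamma$.

In both cases (i) holds, and $\tilde A$ is positive for small $\gamma$. By (B.2),

$$\tilde H=H(\mathrm{Id}+ve_1^\top)\quad\text{over }\mathcal P_{r-1}.$$

Let $Q$ be the polynomial matrix of degree less than $r$ that represents $(\mathrm{Id}+ve_1^\top)^{-1}$. Then $Q=\mathrm{Id}+O(\gamma)$, which proves the first bound in (ii).

Finally, $\tilde g-g=(\tilde HQ-H)f$, and

$$\tilde HQ-H=\tilde H(Q-\mathrm{Id})+(\tilde H-H)$$

has entries of size $O(\gamma)$. Its Taylor coefficients of order below $r$ vanish. Estimate (B.1) with $k=r$ gives the second bound in (ii). ■

## Appendix F. Proof of Theorem 4.2

**Upper bound.** Reporting the reference configuration has risk at most $C\rho^2$. Alternatively, add the $K$ exposures. The sum is a single exposure of flux $KN$, with the averaged object and dark current. These belong to $\Theta_\rho$ by convexity, so Theorem 3.5 applies.

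**Lower bound.** We use Le Cam's two-point bound with Pinsker's inequality [7, Chapter 2]. If two laws have Kullback–Leibler divergence at most $1/2$ and their parameters are at distance $D$, then every estimator has mean squared error at least $D^2/16$ under one of them.

Take any $K$ objects that are uniformly bounded below on $W_1$ and bounded in $C^r(W_1)$. Apply Theorem 4.1 to each of them. For small $\gamma$ we have $\tilde g_i\ge c$, so the divergence between the two experiments is at most

$$\sum_{\text{exposures}}N\sum_i\int_Ww_i\frac{(g_i-\tilde g_i)^2}{\tilde g_i}\,dt\le CKN\gamma^2\theta^{4r}.$$

Choose $\gamma=c\min\{\rho,(KN\theta^{4r})^{-1/2}\}$ with $c$ small, so that the divergence is at most $1/2$. If every object is $f^\circ$ and $u=0$, both experiments belong to $\Theta_\rho$, because $\mathcal V$ is closed under differentiation. Theorem 4.1(i) now gives the lower bound for $\beta$, and for the depths alone when $\iota=1$.

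For the signal error with $\iota=0$, the construction gives

$$\tilde f-f^\circ=-v(0)f_1^\circ+O(\gamma^2+\gamma\epsilon).$$

Since $Av(0)=\delta$, we have $\|v(0)\|\ge c\gamma$. Also $f_1^\circ\notin\mathcal U$ on $W$, by A4. Hence $\|\tilde f-f^\circ\|_{\mathcal U}\ge c\gamma$, and the two-point bound applies once more. ■
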